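# A Single Hierarchy for Dynamic Influence Graph Summarization: Constant-Factor Total Flow from Three Clusters On

Claude

*Autonomous unpublished manuscript*

***Abstract*—Influence Graph Summarization (IGS) groups the nodes of a graph into $k$ clusters so as to maximize the total size-normalized flow. For interactive use, the summarizations for different $k$ should be nested. Shi et al. (ICDE 2016) posed this dynamic problem, observed that nesting costs flow, and proposed heuristics. We prove that the cost is bounded. Every graph with $n$ nodes, $m$ links and nonnegative weights has one hierarchy whose $k$-th level has a constant fraction of the optimal total flow for every $k\ge3$, and at least 76% of it for every $k\ge C\log n$, where $C$ is a large absolute constant. The second guarantee is obtained in expected time $O((m+n)\log^2n)$. Both are obtained together in expected time $O((m+n)n^\delta)$ for any fixed $\delta>0$, with the first constant depending on $\delta$. The proof uses a general theorem that makes any sequence of partitions nested without enlarging any node's cluster. We also show that no constant is possible if $k=2$ is included, and that counting only the $2k$ largest flows can force a loss of $\Omega(\log n/\log\log n)$.**

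## I. Introduction

A reader who explores the influence of a scientific paper rarely stops at one picture. The reader begins with a few groups of citing papers, opens some of them, and returns to the overview. Each view should display as much influence as its size permits, and each should be recognizable from the previous one.

Shi et al. [1], building on [2], formalized both demands. The quality of a view is its total flow rate. Stability is imposed by the *dynamic update rule*: when the number of clusters grows, clusters may split but may not merge. They listed three challenges, namely a performance guarantee, smooth navigation and scalability. Their guarantee concerns a single view and depends on the spectrum; even on a star it certifies only an $O(k^{-1/2})$ fraction of the optimum. Their dynamic algorithm has no guarantee, and their experiments led them to regard flow and stability as nearly conflicting goals.

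This leaves open whether good views can be nested at all, even with unlimited computation. We answer that question and obtain guarantees on all three challenges.

First (*optimality*), on every nonnegatively weighted graph, one hierarchy is within a constant factor of the unconstrained optimum at every level $k\ge3$. Its ratio is at least $0.76$ from $C\log n$ clusters on (Theorem 1). Second (*flexibility*), every transition obeys the dynamic update rule, and every unit step changes only one cluster. The underlying nesting theorem (Theorem 2) is independent of the graph. Third (*scalability*), the $0.76$ guarantee takes near-linear expected time for all those levels together. Section VI shows where such guarantees end.

Our positive results, like the analysis in [1], concern the sum of all $k^2$ flows unless stated otherwise. The constants are not optimized. The threshold $C$ is very large and the ratio below it is very small, so we claim no useful numerical bound for the display sizes tested in [1].

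## II. Related Work

IGS was developed in [1], [2] and extended to evolving graphs in [3]. These works give no worst-case constant ratio for nested summarizations.

Hierarchies that are good for all $k$ are known in metric clustering [4], [5], where the unavoidable loss is called the price of hierarchy [6]. Bernstein, Disser and Groß [7] treat incremental maximization of monotone, subadditive and accountable set functions. We borrow from this literature the use of geometrically growing budgets. Its methods for combining solutions rely on a triangle inequality or on taking unions. IGS has no metric, and the common refinement of partitions can multiply their sizes.

Bunte and Lapidoth [8] construct a single partition with prescribed upper bounds on each element's cell size. Fact (F2) below is a variant of their Proposition III.2, and our nesting results can be read as multistage versions. Li [9] studies nested partitions of a line, including dithering between dyadic cell sizes. The obstruction in Theorem 4(b) is of the kind found by de Bruijn and Erdős [10].

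A flow rate is the directed density of Kannan and Vinay [11]. Our peeling procedure is a multilevel form of greedy peeling for dense subgraphs [12]–[14]. Magnanti and Stratila [15] bound the number of pieces needed to approximate a concave function multiplicatively. Lemma 3 is a bound of that kind for chords.

## III. Preliminaries

### A. Key Notations and Concepts

The graph has node set $V$, with $n\ge3$ nodes, $m\ge1$ links and adjacency matrix $A\ge0$. A *summarization* $P$ is a partition of $V$, and $P(v)$ is the cluster containing $v$. Running times assume unit-cost real arithmetic.

TABLE I. Notations.

| Symbol | Definition |
|---|---|
| $L$, $A^*$ | $\lceil\log_2n\rceil$ and $(A+A^T)/2$ |
| $r(S,S')$ | flow rate $\sum_{u\in S,v\in S'}a_{uv}/\sqrt{\lvert S\rvert\lvert S'\rvert}$ |
| $\Phi(P)$ | total flow $\sum_{S,S'\in P}r(S,S')$ |
| $\mathrm{OPT}_k$ | maximum of $\Phi$ over all $k$-cluster summarizations |
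| $\omega_P(v)$ | $1/\lvert P(v)\rvert$ |
| $f(x)$, $g(y)$ | $x^TA^*x$ and $\sum_{u,v}a_{uv}\sqrt{y(u)y(v)}$ |

As observed in [1], $\Phi(P)=g(\omega_P)$ and $\|\omega_P\|_1=|P|$. On nonnegative vectors, $g$ is nondecreasing, concave and homogeneous of degree one. We use three elementary facts.

**(F1)** If $\omega_P\ge y$ coordinatewise, then $\Phi(P)\ge g(y)$. In particular, refinement never decreases $\Phi$.

**(F2)** If $y\in[0,1]^V$ takes $d$ values, some $P$ has $\omega_P\ge y$ and $|P|\le2\|y\|_1+d$. To see this, chop the nodes of value $a>0$ into groups of size $\lfloor1/a\rfloor\ge1/(2a)$ and a remainder. Keep the nodes of value zero together.

**(F3)** For $3\le j\le k$, we have $\mathrm{OPT}_j\ge\frac29(j/k)^2\,\mathrm{OPT}_k$. To see this, keep $j-1$ random clusters of an optimum and merge the others. Each flow survives with probability at least $(j-1)(j-2)/k^2$.

### B. Hierarchical IGS Problem

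*Definition 1 (Hierarchy):* A hierarchy is a sequence $P_1,\dots,P_n$ in which $|P_k|=k$ and $P_{k+1}$ is obtained by splitting one cluster of $P_k$.

Each unit step has visual stability $(k-1)/k$, the maximum possible in the sense of [1]. A hierarchy can be stored as a ranking of the nodes and an order on the $n-1$ gaps, with level $k$ cutting the first $k-1$ gaps. Any chain of successively finer partitions extends to a hierarchy, whose level $k$ refines each member with at most $k$ clusters.

Problem 2 of [1] asks for the best refinement of a *given* summarization. The next observation explains why we plan all levels together.

*Proposition 1 (Hardness of Refinement):* Under the Exponential Time Hypothesis, there is no polynomial-time constant-factor approximation for the best refinement of a given summarization with a given number of clusters.

*Proof:* See Appendix F.

### C. Main Result

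*Theorem 1 (Simultaneous Guarantee):* There is an absolute constant $C$ with the following property. For every fixed $\delta>0$, there are $c_\delta>0$ and a randomized algorithm with expected time $O((m+n)n^\delta)$ that always returns a hierarchy satisfying

$$\Phi(P_k)\ge c_\delta\,\mathrm{OPT}_k\qquad(3\le k\le n),\tag{1}$$

$$\Phi(P_k)\ge0.76\,\mathrm{OPT}_k\qquad(C\log_2n\le k\le n).\tag{2}$$

A hierarchy satisfying (2) alone can be computed in expected time $O((m+n)\log^2n)$.

Section IV builds the coarse levels. Section V builds the fine levels and joins the two parts.

## IV. Nested IGS

### A. Analysis of the Objective

We replace the eigenvector of [1] by a monotone path of target vectors.

**Algorithm 1: Peeling.** The input includes a finite grid $\Lambda\subset[0,1]$ containing $0$.

1. Start with $x_v=\max\Lambda$ for every $v$.
2. While $x\ne0$, choose a node with $x_v>0$ that minimizes $(A^*x)_v/x_v$. Lower $x_v$ to the next grid value.
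3. Let $U$ be the upper concave envelope of all visited points $(\|x\|_2^2,f(x))$, extended as a constant to the right.
4. At each vertex $s$ of the envelope, let $y_s$ be the coordinatewise square of the corresponding $x$. Interpolate linearly between vertices, and extend as a constant to the right.

The visited vectors form a chain. Hence $U$ and every coordinate of $y_s$ are nondecreasing in $s$. Also $U(0)=0$, and concavity of $g$ gives

$$y_s\in[0,1]^V,\qquad\|y_s\|_1\le s,\qquad g(y_s)\ge U(s).\tag{3}$$

With a heap, the algorithm takes $O(|\Lambda|(m+n)\log n)$ time. Any $y_s$ can then be recovered in $O(|\Lambda|n)$ time.

*Lemma 1 (Peeling Bound):* Let $z\in\Lambda^V$. Suppose that $a-a'\le\eta z_v$ for every $v$ and all consecutive grid values $a'<a\le z_v$. Then $U((1+\eta)\|z\|_2^2)\ge f(z)$.

*Lemma 2 (Coarse Views):* For every fixed $\delta>0$ there is $\beta\in(0,1]$ with the following property. For each $k\le\max(3,\beta L)$, a summarization $Q$ with $|Q|\le18k$ and $\Phi(Q)\ge\mathrm{OPT}_k/2$ can be found in time $O((m+n)n^{\delta/2}\log^2n)$.

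*Proofs:* See Appendix A.

### B. Nesting Problem

Good views for budgets $3,6,12,\dots$ can be unrelated, and the common refinement of $j$ of them can have $2^{\Theta(j^2)}$ clusters. By (F1), however, a node need not keep its companions. It suffices that its cluster does not grow.

*Theorem 2 (Nesting):* Let $Q_0,\dots,Q_J$ be arbitrary partitions of $V$. There are partitions $R_0,\dots,R_J$, each refining the preceding one, such that for all $j$ and $v$,

$$|R_j(v)|\le|Q_j(v)|\qquad\text{and}\qquad|R_j|\le20\sum_{i\le j}|Q_i|.$$

They can be computed in time $O(nL(J+L))$.

*Proof:* See Appendix B.

For example, optima with $2^j$ clusters are matched by nested partitions with fewer than $40\cdot2^j$ clusters. This holds for any objective that never worsens when the sizes $|P(v)|$ decrease, even if the objective changes with $j$.

## V. Dynamic IGS at Fine Granularity

### A. Solution Framework and Analysis

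To reach $0.76$, the clusters spent on nesting must be a negligible part of the budget. We sample the path $y_s$ at checkpoints whose average spacing is a factor of at least $q$, and round the samples to powers of $q$. Up to budget $s$, a node's history is then a monotone lattice path with about $\log_q(s/L)$ steps in each direction. There are roughly $L(s/L)^{\log_q4}$ histories, which is much less than $s$ when $q>4$ and $s/L$ is large. Lemma 5 makes this count precise.

The losses are expressed through

$$\gamma(q)=\frac{4\sqrt q}{(1+\sqrt q)^2}.$$

*Lemma 3 (Checkpoints):* Let $U$ be continuous, concave and nondecreasing, with $U(0)=0$ and $U(s)>0$ for $s>0$. For every $q>1$, there are $L=s_0<s_1<\cdots$ with

$$s_{t+1}\le e^2q\,s_t,\qquad s_t\ge e^{-2}q^tL,$$

such that the chord of $U$ over each $[s_t,s_{t+1}]$ is at least $\gamma(q)U$ on that interval.

For $a\in(0,1]$, $q>1$ and $\xi\in[0,1)$, let $p$ be the largest integer power of $q$ not exceeding $a$. Define $[a]_{q,\xi}=qp$ if $a>p(1+(q-1)\xi)$, and $[a]_{q,\xi}=p$ otherwise. This value is nondecreasing in $a$, lies in $[a/q,qa]$, and is at most $1$.

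*Lemma 4 (Monotone Rounding):* For uniform $\xi$, we have $\mathbb E[a]_{q,\xi}=a$ and $\mathbb E\sqrt{[a]_{q,\xi}}\ge\sqrt{\gamma(q)a}$.

*Proofs:* See Appendix C.

### B. Algorithm

Fix a small constant $\epsilon$, put $q=4+\epsilon$, and then fix a large constant $C_0$.

**Algorithm 2: Segmentation by Histories.**

1. Run Algorithm 1 on the grid consisting of $0$ and the powers $(1+\epsilon)^{-i}$, $i\ge0$, down to the first one at most $\epsilon/\sqrt n$. Take checkpoints $s_0,\dots,s_T$ from Lemma 3, stopping when $s_T\ge n$.

2. Form the coordinatewise maximum
$$w=\max_{t\le T}\frac{L}{(t+1)^2s_t}\,y_{s_t},$$
which has $\|w\|_1\le2L$. Round $w$ up to $\{1,\frac12,\dots,2^{-L}\}$ and apply (F2). This gives $B_0$ with $\omega_{B_0}\ge w$ and $|B_0|\le11L$. Choose any *base* partition $B$ with $\omega_B\ge\omega_{B_0}$ and $|B|\le2000L$. The default is $B=B_0$.

3. Each node independently draws uniform $\xi_v,\zeta_v\in[0,1)$. Let $\bar\zeta_v=\epsilon\lfloor\zeta_v/\epsilon\rfloor$ and
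$$u_t=\max(y_{s_t},\omega_B),\qquad Y_t(v)=[u_t(v)]_{q,\xi_v}.$$
Let $\bar u_s$ and $\bar Y_s$ interpolate these vectors linearly between checkpoints. Put $Z_s(v)=[\bar Y_s(v)]_{2,\bar\zeta_v}$.

4. The *$t$-history* of $v$ is $(B(v),\bar\zeta_v,Y_0(v),\dots,Y_t(v))$. Sort the nodes lexicographically by $T$-history as $v_1,\dots,v_n$.

5. The *test budgets* are the numbers $s=C_0L(1+\epsilon)^i\le n$, $i\ge0$. A node is *heavy at $s$* if its share of the flow,
$$\mu_s(v)=\frac1{g(\bar u_s)}\sum_{v'}a^*_{vv'}\sqrt{\bar u_s(v)\bar u_s(v')},$$
exceeds $s^{-1/2}$. For a test budget $s\in(s_{t-1},s_t]$, form $F_s$ by cutting between $v_i$ and $v_{i+1}$ whenever
   - their $t$-histories differ, or
   - the integer $1/Z_s(v_i)$ divides $i$, or
   - one of them is heavy at some test budget $s'\le s$.

6. Repeat from Step 3 until every test budget satisfies
$$|F_s|\le(1+3\epsilon)s,\qquad\Phi(F_s)\ge(\gamma(2)\gamma(q)-\epsilon)\,\gamma(q)\,U(s).\tag{4}$$

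*Lemma 5 (Few Histories):* If $s\in(s_{t-1},s_t]$ and $\sigma=s/L$, the number of distinct $t$-histories is $O(L\sigma^{\log_q4}\log2\sigma)$. The implied constant depends only on $\epsilon$.

*Theorem 3 (Fine Levels):* For suitable absolute constants $\epsilon$ and $C_0$, Algorithm 2 takes expected time $O((m+n)\log^2n)$. The partitions $F_s$ form a chain refining $B$. Every hierarchy extending this chain satisfies (2) with $C=4C_0$.

*Proofs:* See Appendix D.

### C. Joining the Levels

For the full guarantee, we apply Theorem 2 to the coarse views of Lemma 2 followed by $B_0$. Its last output becomes the base of Algorithm 2. Appendix E verifies that this proves Theorem 1.

## VI. Limits of the Guarantee

The examples in this section are weighted and may have loops. Links of negligible weight can be added to make every node reachable from a source.

*Theorem 4 (Unavoidable Losses):*

(a) For every $c>0$, there is a graph on which no hierarchy satisfies $\Phi(P_k)\ge c\,\mathrm{OPT}_k$ for both $k=2$ and $k=3$.

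(b) If $A$ is the all-ones matrix and $6k$ divides $n$, every hierarchy has ratio below $0.993$ at level $2k$ or at level $3k$.

*Proof:* See Appendix F.

In [1], the display is simplified by filtering flows, on the empirical ground that the largest $2k$ carry almost everything. In the worst case, this filtered objective behaves differently. Let $\Psi_k(P)$ be the sum of the $2k$ largest flow rates of $P$. Let $\mathrm{OPT}'_k$ be its maximum over partitions with at most $k$ clusters. Here we allow nested sequences with $|P_k|\le k$.

*Theorem 5 (Filtered Flows):*

(a) For infinitely many $n$, there is an $n$-node graph on which every random nested sequence has a level $k\ge3$ with
$$\mathbb E\,\Psi_k(P_k)=O\!\left(\frac{\log\log n}{\log n}\right)\mathrm{OPT}'_k.$$

(b) Every graph has a random nested sequence with $\mathbb E\,\Psi_k(P_k)\ge\mathrm{OPT}'_k/(160L)$ for all $3\le k\le n$.

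*Proof:* See Appendix G. Part (b) asserts existence only.

## VII. Conclusion

For total flow, stable navigation costs only a constant factor from three clusters on, and at most 24% from $C\log n$ clusters on. The reason is that the objective depends only on the size of each node's cluster, and such size requirements can always be nested. Keeping only the largest $2k$ flows destroys the constant bound. Open questions include the best ratio at fine levels, which lies between $0.76$ and $0.993$, and whether (1) is attainable in near-linear time.

## References

[1] L. Shi, S. Sun, Y. Xuan, Y. Su, H. Tong, S. Ma, and Y. Chen, "TOPIC: Toward perfect influence graph summarization," in *ICDE*, 2016.

[2] L. Shi, H. Tong, J. Tang, and C. Lin, "VEGAS: Visual influence graph summarization on citation networks," *IEEE TKDE*, vol. 27, 2015.

[3] Y. Huang et al., "Eiffel: Evolutionary flow map for influence graph visualization," *IEEE TVCG*, vol. 26, 2020.

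[4] S. Dasgupta and P. M. Long, "Performance guarantees for hierarchical clustering," *J. Comput. Syst. Sci.*, vol. 70, 2005.

[5] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson, "A general approach for incremental approximation and hierarchical clustering," *SIAM J. Comput.*, vol. 39, 2010.

[6] A. Arutyunova and H. Röglin, "The price of hierarchical clustering," in *ESA*, 2022.

[7] A. Bernstein, Y. Disser, and M. Groß, "General bounds for incremental maximization," arXiv:1705.10253.

[8] C. Bunte and A. Lapidoth, "Encoding tasks and Rényi entropy," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[9] C. T. Li, "Asymptotically scale-invariant multi-resolution quantization," arXiv:2006.01949.

[10] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Indag. Math.*, vol. 11, 1949.

[11] R. Kannan and V. Vinay, "Analyzing the structure of large graphs," manuscript, 1999.

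[12] M. Charikar, "Greedy approximation algorithms for finding dense components in a graph," in *APPROX*, 2000.

[13] R. Andersen and K. Chellapilla, "Finding dense subgraphs with size bounds," in *WAW*, 2009.

[14] N. Tatti and A. Gionis, "Density-friendly graph decomposition," in *WWW*, 2015.

[15] T. L. Magnanti and D. Stratila, "Separable concave optimization approximately equals piecewise-linear optimization," arXiv:1201.3148.

[16] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph," in *STOC*, 2017.

[17] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. Math.*, vol. 182, 2015.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Put $s=(1+\eta)\|z\|_2^2$, and let $\lambda\ge0$ be the right derivative of $U$ at $s$. Let $x$ be the first visited vector with $A^*x\ge\lambda x$. It exists because the zero vector qualifies. Put $\hat z=\min(z,x)$.

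Follow $\min(z,x')$ as the visited vector $x'$ descends to $x$. It starts at $z$. Each of these steps lowers a coordinate $v$ from some $a$ to $a'$, and has $(A^*x')_v<\lambda a$. The step changes $\min(z,x')$ only if $a\le z_v$. In that case $f(\min(z,x'))$ drops by at most

$$2(a-a')(A^*x')_v\le\lambda(a^2-a'^2)+\lambda(a-a')^2.$$

For each node, the squared gaps in these steps sum to at most $\eta z_v^2$. Summing over the steps gives

$$f(z)-\lambda s\le f(\hat z)-\lambda\|\hat z\|_2^2.$$

Write $\hat z_v=\rho_vx_v$ with $\rho_v\in[0,1]$. Since $\rho_u\rho_v\le(\rho_u^2+\rho_v^2)/2$,

$$f(x)-f(\hat z)\ge\sum_v(1-\rho_v^2)x_v(A^*x)_v\ge\lambda(\|x\|_2^2-\|\hat z\|_2^2).$$

Hence $f(z)-\lambda s\le f(x)-\lambda\|x\|_2^2$. The right side is at most $U(s)-\lambda s$, because $f(x)\le U(\|x\|_2^2)$ and $U$ is concave. ∎

*Lemma 2.* Try every grid consisting of $0$ and between $1$ and $k$ members of $\{1,\frac12,\dots,2^{-L}\}$. For sufficiently small $\beta$, there are at most $\sum_{i\le k}\binom{L+1}i=O(n^{\delta/2})$ such grids.

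For each grid, $y_{8k}$ is a convex combination of two squared visited vectors. The $g$-values of its two weighted summands add up to $U(8k)$. The better summand has $g$-value at least $U(8k)/2$, mass at most $8k$, and at most $k+1$ distinct values. Apply (F2) to it, obtaining at most $18k$ clusters. Return the best partition found.

To bound its value, let $P$ be optimal and round $\sqrt{\omega_P}$ up to powers of two. The resulting $z$ lies on one of the grids, with $\|z\|_2^2\le4k$ and $f(z)\ge\mathrm{OPT}_k$. Lemma 1 always applies with $\eta=1$. Thus $U(8k)\ge\mathrm{OPT}_k$ for that grid. ∎

## Appendix B: Proof of Theorem 2

List the clusters of $Q_0$, then those of $Q_1$, and so on. A cluster $S$ has *scale* $\ell$ if $4^\ell\le|S|<4^{\ell+1}$. For $0\le\ell\le L$ and $t\ge0$, let $W_{\ell,t}$ be the union of the first $2^t$ listed clusters of scale $\ell$, or of all of them if there are fewer.

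Set $\tau_{-1}(v)=\infty$ and, with $\min\emptyset=\infty$, define

$$\tau_\ell(v)=\min\Big\{\min\{t:v\in W_{\ell,t}\},\ \max\{\tau_{\ell-1}(v)-1,\,0\}\Big\}.$$

Let $X_{\ell,t}=\{v:\tau_\ell(v)\le t\}$. Induction on $\ell$ gives

$$W_{\ell,t}\subseteq X_{\ell,t}\subseteq\bigcup_{d=0}^{\ell}W_{\ell-d,t+d}.$$

Consequently,

$$|X_{\ell,t}|\le\sum_{d\ge0}4^{\ell-d+1}2^{t+d}=8\cdot4^\ell2^t.\tag{5}$$

Sort the nodes lexicographically by $(\tau_L,\dots,\tau_0)$. An *$\ell$-class* consists of all nodes with a given prefix $(\tau_L,\dots,\tau_\ell)$, so it is an interval in this order.

The set $X_{\ell,t}$ is a union of at most $2^t$ such classes. Indeed, if $\tau_\ell\le t$, the sequence $\tau_\ell,\tau_{\ell+1},\dots,\tau_L$ strictly decreases while positive and stays at zero once it gets there. It is therefore determined by its set of positive entries, a subset of $\{1,\dots,t\}$.

Chop each $\ell$-class in $X_{\ell,t}$, from its left end, into pieces of $4^\ell$ nodes and a remainder. Let $K_{\ell,t}$ be the set of cuts at the ends of the pieces. A class $I$ contributes at most $|I|/4^\ell+2$ cuts, so (5) gives $|K_{\ell,t}|\le10\cdot2^t$. The classes do not depend on $t$, and hence $K_{\ell,t}\subseteq K_{\ell,t+1}$.

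Let $m_{\ell,j}$ count the clusters of scale $\ell$ in $Q_0,\dots,Q_j$. Define $R_j$ by making all cuts in $K_{\ell,\lceil\log_2m_{\ell,j}\rceil}$, for every $\ell$ with $m_{\ell,j}\ge1$. These cut sets grow with $j$, so the partitions are nested. Moreover,

$$|R_j|\le1+\sum_{\ell:\,m_{\ell,j}\ge1}10(2m_{\ell,j}-1)\le20\sum_{i\le j}|Q_i|.$$

If $Q_j(v)$ has scale $\ell$, then $v\in W_{\ell,\lceil\log_2m_{\ell,j}\rceil}$. Thus $|R_j(v)|\le4^\ell\le|Q_j(v)|$.

Sorting takes $O(nL^2)$ time, and each level takes $O(nL)$ time. ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Lemma 3.* Write $\gamma=\gamma(q)$ and $\kappa(s)=sU'_+(s)/U(s)\in[0,1]$. Given $a=s_t$, let $b=s_{t+1}$ be the largest number in $(a,e^2qa]$ whose chord is at least $\gamma U$ on $[a,b]$. It exists by continuity, since $\gamma<1$. Put $b/a=e^{2h}$ and $d=\kappa(a)-\kappa(b)$. We claim that

$$2h+2d\ge\ln q.\tag{6}$$

Summing (6) over consecutive intervals gives $\ln(s_t/L)\ge t\ln q-2$, as required.

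If $b=e^2qa$, then (6) follows from $d\ge-1$. Otherwise, maximality of $b$ implies that the chord equals $\gamma U$ at an interior point $s=(1-\theta)a+\theta b$. Put $\alpha=(1-\theta)U(a)$ and $\alpha'=\theta U(b)$. Rescale $U$ so that $\alpha+\alpha'=1$, which makes $U(s)=1/\gamma$.

The tangent lines at $a$ and $b$ give

$$1/\gamma-\alpha\le\theta U(a)p,\qquad1/\gamma-\alpha'\le(1-\theta)U(b)p',$$

where $p=1+(e^{2h}-1)\kappa(a)$ and $p'=1-(1-e^{-2h})\kappa(b)$. Multiply these inequalities and use $\alpha\alpha'\le1/4$:

$$pp'\ge1+\frac{\gamma^{-2}-\gamma^{-1}}{\alpha\alpha'}\ge(2/\gamma-1)^2=\cosh^2(\tfrac12\ln q).$$

The arithmetic–geometric mean inequality and convexity of $\cosh$ now yield

$$\cosh(\tfrac12\ln q)\le\tfrac12(e^{-h}p+e^hp')=\cosh h+d\sinh h\le\cosh(h+d).$$

If $d\le-h$, the middle expression is at most $\cosh h-h\sinh h\le1$, which is impossible. Thus $h+d>0$, and (6) follows. ∎

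A value of $b$ is admissible exactly when its chord has slope at least $\sup_{s>a}(\gamma U(s)-U(a))/(s-a)$. For piecewise-linear $U$, each checkpoint can therefore be found in time linear in the number of pieces.

*Lemma 4.* The probability of rounding up is $(a-p)/((q-1)p)$, which gives the mean. The variable $X=\sqrt{[a]_{q,\xi}}$ satisfies $(X-\sqrt p)(X-\sqrt{qp})=0$. Taking expectations gives

$$(1+\sqrt q)\sqrt p\,\mathbb EX=a+p\sqrt q\ge2\sqrt{ap\sqrt q}.\qquad∎$$

## Appendix D: Proofs of Lemma 5 and Theorem 3

*Lemma 5.* Since $\omega_B\ge w$, every $i\le t$ satisfies

$$\omega_B\le u_i\le(t+1)^2(s_t/L)\,\omega_B.$$

Fix a cluster of $B$. The vector $\omega_B$ is constant on it. For its nodes, $Y_0(v),\dots,Y_t(v)$ is thus a nondecreasing sequence drawn from a common list of

$$D\le\log_q\big((t+1)^2s_t/L\big)+3$$

powers of $q$. There are at most $\binom{t+D}{t+1}\le2^{t+D}$ such sequences.

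Lemma 3 gives $t\le\log_q\sigma+O(1)$ and $s_t/L=O(\sigma)$. Since $q>4$, it follows that $2^{t+D}=O(\sigma^{\log_q4}\log2\sigma)$. Finally, there are $O(L)$ choices of $(B(v),\bar\zeta_v)$. ∎

*Theorem 3.* Implied constants in the size and probability estimates depend on $\epsilon$, but not on $C_0$.

**Nesting.** For each node, $Z_s(v)$ is a nondecreasing power of two. Thus $1/Z_{s'}(v)$ divides $1/Z_s(v)$ when $s'\ge s$, and divisibility cuts persist. The other two kinds of cuts also persist. Histories include $B(v)$, so every $F_s$ refines $B$.

Fix a test budget $s\in(s_{t-1},s_t]$. Nodes with the same $t$-history form an interval on which $Z_s$ is constant. Hence $\omega_{F_s}\ge Z_s$. Since $\sum_v\mu_s(v)=1$, at most $\sqrt s$ nodes are heavy at $s$. Summing over the geometric sequence of earlier budgets gives

$$|F_s|\le\|Z_s\|_1+2\cdot\#\{t\text{-histories}\}+O(\sqrt s).\tag{7}$$

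**Expectations.** By (3), concavity of $g$ and Lemma 3,

$$\|\bar u_s\|_1\le s+|B|,\qquad g(\bar u_s)\ge\gamma(q)U(s).\tag{8}$$

At each node, $\bar Y_s/\bar u_s$ is a fixed convex combination of $Y_{t-1}/u_{t-1}$ and $Y_t/u_t$. Lemma 4 and concavity of the square root give $\mathbb E\bar Y_s=\bar u_s$ and $\mathbb E\sqrt{\bar Y_s}\ge\sqrt{\gamma(q)\bar u_s}$.

Apply Lemma 4 again, with base $2$ and conditionally on $\xi_v$. Replacing $\zeta_v$ by $\bar\zeta_v$ only increases the chance of rounding up, and by at most $\epsilon$. Thus, coordinatewise,

$$Z_s\le2q\bar u_s,\qquad\mathbb EZ_s\le(1+\epsilon)\bar u_s,\qquad\mathbb E\sqrt{Z_s}\ge\sqrt{\gamma(2)\gamma(q)\bar u_s}.\tag{9}$$

**Size.** The variables $Z_s(v)\in[0,1]$ are independent, so their sum has variance $O(s)$. By Chebyshev's inequality,

$$\|Z_s\|_1\le(1+\epsilon)(s+|B|)+\epsilon s$$

except with probability $O(1/s)$. As $s/L\to\infty$, both $|B|$ and the last two terms of (7) are $o(s)$, by Lemma 5 and $q>4$. For large $C_0$, the displayed event therefore implies the first inequality of (4).

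**Flow.** Put $X_v=1$ if $v$ is heavy at $s$, and $X_v=\sqrt{Z_s(v)/\bar u_s(v)}$ otherwise. Define

$$\Xi=\frac1{g(\bar u_s)}\sum_{v,v'}a^*_{vv'}\sqrt{\bar u_s(v)\bar u_s(v')}\,X_vX_{v'}.$$

Heavy nodes are singletons and $\bar u_s\le1$, so $\Phi(F_s)\ge\Xi\,g(\bar u_s)$. Independence and (9) give $\mathbb E\Xi\ge\gamma(2)\gamma(q)$. For the diagonal terms this uses $\mathbb EX_v^2\ge(\mathbb EX_v)^2$.

Changing one $X_v$ changes $\Xi$ by at most $4q\mu_s(v)$. The Efron–Stein inequality bounds the variance by the sum of these squared differences over the random coordinates. Hence

$$\operatorname{Var}\Xi\le16q^2\sum_{v\text{ not heavy}}\mu_s(v)^2\le16q^2s^{-1/2}.$$

By Chebyshev's inequality and (8), the second inequality of (4) fails with probability $O(s^{-1/2})$. Over all test budgets, the failure probabilities sum to $O(C_0^{-1/2})$. For large $C_0$, each trial succeeds with probability at least $1/2$.

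**Ratio.** Let $P$ be optimal for $k$, and let $z$ be $\sqrt{\omega_P}$ rounded up to the grid of Step 1. Then $z_v\ge n^{-1/2}$ and $\|z\|_2^2\le(1+\epsilon)^2k$. Lemma 1 applies with $\eta=\epsilon$ and gives $U((1+\epsilon)^3k)\ge\mathrm{OPT}_k$.

Suppose $4C_0\log_2n\le k\le n$, so that $k\ge2C_0L$. Take the largest test budget $s$ with $(1+3\epsilon)s\le k$. Then $s\ge k/((1+3\epsilon)(1+\epsilon))$, and $P_k$ refines $F_s$. Since $U(s)/s$ is nonincreasing, (4) yields

$$\frac{\Phi(P_k)}{\mathrm{OPT}_k}\ge\frac{(\gamma(2)\gamma(q)-\epsilon)\gamma(q)}{(1+3\epsilon)(1+\epsilon)^4}.$$

As $\epsilon\to0$, this tends to

$$\gamma(2)\gamma(4)^2=\tfrac{64}{81}(12\sqrt2-16)=0.7668\ldots$$

Fix $\epsilon<1/3$ so that the bound exceeds $0.76$.

**Time.** There are $O(\log n)$ grid values, checkpoints and test budgets. Peeling takes $O((m+n)\log^2n)$ time. Each checkpoint takes $O(n\log n)$, sorting takes $O(n\log^2n)$, and each test takes $O(m+n)$. The expected number of trials is at most two. ∎

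## Appendix E: Proof of Theorem 1

The near-linear statement is Theorem 3 with $B=B_0$.

For the full statement, take $\beta$ from Lemma 2 and put $k_j=3\cdot2^j$. Let $J$ be the largest index with $k_J\le\max(3,\beta L)$, and let $Q_j$ be the output of Lemma 2 for $k_j$. Apply Theorem 2 to $Q_0,\dots,Q_J,B_0$, and call the result $R_0,\dots,R_J,B$. Then

$$|R_j|\le720k_j,\qquad\Phi(R_j)\ge\tfrac12\mathrm{OPT}_{k_j}.$$

Since $k_J\le2L$, we have $|B|\le20(36k_J+11L)\le2000L$. Also $\omega_B\ge\omega_{B_0}$, so $B$ is a valid base.

Let $R^-$ keep the one or two clusters of the largest flow of $R_0$ and merge all others. It has at most three clusters, and $\Phi(R^-)\ge\Phi(R_0)/2160^2$. Extend the chain $R^-,R_0,\dots,R_J,B,(F_s)$ to a hierarchy. Theorem 3 gives (2), and hence (1) for $k\ge C\log_2n$.

For $3\le k<2160$, the level $P_k$ refines $R^-$, and (F3) gives (1). For $2160\le k<C\log_2n$, take the largest $j\le J$ with $720k_j\le k$. Either $k_j>k/1440$, or $j=J$ and $k_j>\beta L/2\ge\beta k/(2C)$. Since $P_k$ refines $R_j$, (F3) again gives (1).

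The running time is dominated by the $O(\log n)$ calls to Lemma 2. ∎

## Appendix F: Proofs of Proposition 1 and Theorem 4

*Proposition 1.* Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates within a constant factor the largest number of edges $e(S)$ induced by $k$ nodes of a graph $H$ [16].

Let $H$ have $N$ nodes. Put each of them in its own cluster together with $N^6-1$ new isolated nodes, and ask for a refinement with $N+k$ clusters. Isolating an optimal set $S^*$ gives flow at least $2e(S^*)$. Any refinement changes at most $k$ clusters. If $S$ is the set of their $H$-nodes, its flow is at most $2e(S)+N^2\cdot N^{-3}$. A ratio $c$ therefore gives $e(S)\ge c\,e(S^*)-1/(2N)$, which contradicts [16]. ∎

*Theorem 4(a).* Let $V$ be the disjoint union of $V_0,\dots,V_3$, where $|V_i|=M^{4i}$ and $M\to\infty$. Put $\chi_i=\mathbf1_{V_i}/\sqrt{|V_i|}$ and $A=\chi_0\chi_3^T+M\chi_1\chi_2^T$. Isolating $V_0$ gives $\mathrm{OPT}_2\ge1-o(1)$. Isolating $V_1$ and $V_2$ gives $\mathrm{OPT}_3\ge M$. For any $P$,

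$$\Phi(P)=\alpha_0\alpha_3+M\alpha_1\alpha_2,\qquad\alpha_i=\sum_{S\in P}\frac{|S\cap V_i|}{\sqrt{|S||V_i|}}.$$

Each summand of $\alpha_i$ is at most $\min(|S|/|V_i|,|V_i|/|S|)^{1/2}$.

If $\Phi(P_3)\ge cM$, then $\alpha_1,\alpha_2=\Omega(1)$. The three clusters must then have sizes $\Theta(M^4)$, $\Theta(M^8)$ and $\Theta(M^{12})$. Merging any two removes one of the first two orders of magnitude. So $P_2$ has $\alpha_0=O(M^{-2})$ and $\alpha_1\alpha_2=O(M^{-2})$, and $\Phi(P_2)=O(1/M)$. ∎

*Theorem 4(b).* Here $\Phi(P)=(\sum_{S\in P}\sqrt{|S|})^2$, and $\mathrm{OPT}_j=jn$ when $j$ divides $n$. At least $k$ clusters of $P_{2k}$ survive in $P_{3k}$. Choose $k$ of them, and write their total size as $n\sin^2\phi$ with $0\le\phi\le\pi/2$.

By Cauchy–Schwarz, the two ratios are at most $\cos^2(\phi-\pi/4)$ and $\cos^2(\phi-\arcsin(1/\sqrt3))$. Their minimum is at most $\frac12\big(1+\frac{1+\sqrt2}{\sqrt6}\big)<0.993$. ∎

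## Appendix G: Proof of Theorem 5

**(a) Construction.** Let $T\ge2$ be a power of two. For $1\le t\le T$, put

$$D=4T^2,\qquad M=DT^2,\qquad N_t=M^{4t},\qquad k_t=DN_t.$$

Let $V=\mathbb F^2$, where $\mathbb F$ is the field of order $N_T$. Then $T=\Theta(\log n/\log\log n)$.

Choose distinct $\alpha_t\in\mathbb F$ and maps $h_t:\mathbb F\to\{1,\dots,N_t\}$ with equal fibres. The *$t$-blocks* are the fibres of $b_t(v)=h_t(v_1+\alpha_tv_2)$. For $s\ne t$, every $s$-block meets every $t$-block in exactly $n/(N_sN_t)$ nodes.

By [17], every regular bipartite Ramanujan graph has a Ramanujan 2-lift. Starting from $K_{D,D}$, we obtain an $N_t\times N_t$ zero-one matrix $H_t$ with row and column sums $D$ and second singular value at most $2\sqrt D=D/T$. Define

$$A_t(u,v)=\frac{N_t}{nD}H_t(b_t(u),b_t(v)),\qquad A=\sum_{t=1}^TM^{-t}A_t.$$

Each $A_t$ is doubly stochastic, has second singular value at most $1/T$, and satisfies $\|A_t\|_F^2=N_t/D$.

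Detaching $D-1$ singletons from every $t$-block gives exactly $k_t$ clusters and leaves at least half of each block. This partition has $k_t$ flows of rate at least $M^{-t}/(2D)$. Hence $\mathrm{OPT}'_{k_t}\ge M^{3t}/2$.

**One level.** Fix a nested sequence. Let $\Pi$ be the orthogonal projection onto vectors constant on the clusters of $P_{k_t}$. The flow rates of $A_s$ are each at most $1$, and their Euclidean norm is $\|\Pi A_s\Pi\|_F$. The matrices with $s\ne t$ therefore contribute to $\Psi_{k_t}(P_{k_t})$ at most

$$\sum_{s>t}2k_tM^{-s}+\sum_{s<t}M^{-s}\sqrt{2N_tN_s}=O(M^{3t}/T^2).$$

Put $\eta=1/(2D^2T^2)$. Call a cluster $S\in P_{k_t}$ and a $t$-block $X$ *aligned* if $|S\cap X|\ge\eta\max(|S|,|X|)$. Let $G_t$ be the union of the aligned intersections, and put $p_t=|G_t|/n$. Let $\Delta$ be the diagonal indicator matrix of $G_t$, and let $E$ be the projection onto vectors constant on $t$-blocks. Then

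$$\|\Pi(I-\Delta)E\|_F^2=\sum_{S,X\text{ not aligned}}\frac{|S\cap X|^2}{|S||X|}\le\eta(k_t+N_t)\le\frac{N_t}{DT^2}.$$

The singular value bound gives

$$\|\Delta A_t\Delta\|_F^2=\frac{N_t}{nD}\mathbf1_{G_t}^TA_t\mathbf1_{G_t}\le\frac{N_t}D(p_t+1/T)^2.$$

Now use $A_t=EA_tE$ and the decomposition $A_t=\Delta A_t\Delta+(I-\Delta)A_t+\Delta A_t(I-\Delta)$. They give $\|\Pi A_t\Pi\|_F\le\sqrt{N_t/D}\,(p_t+3/T)$. By Cauchy–Schwarz, $M^{-t}A_t$ contributes at most $\sqrt2M^{3t}(p_t+3/T)$. Thus

$$\Psi_{k_t}(P_{k_t})=O(p_t+1/T)\,\mathrm{OPT}'_{k_t}.\tag{10}$$

**Different levels.** Let $s<t$ and $S\in P_{k_s}$. The set $S\cap G_s$ meets at most $1/\eta$ of the $s$-blocks. By nesting, every $t$-block meeting $S\cap G_t$ has at least $\eta n/N_t$ nodes in $S$. There are at most $|S|N_t/(\eta n)$ such blocks. Hence

$$|S\cap G_s\cap G_t|\le\frac{|S|}{\eta^2N_s}\le\frac{|S|}{T^2}.$$

Summing over $S$ and using inclusion–exclusion gives $\sum_tp_t\le1+\binom T2/T^2\le3/2$. The ratios in (10) therefore have average $O(1/T)$ for every nested sequence. The same holds in expectation for a random one, which proves (a).

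**(b)** For $0\le t<L$, choose a partition $Q_t$, with any number of clusters, and at most $2^t$ of its flows with maximum total rate $\Gamma_t$. Independently make each node *free* with probability $1/2$, and otherwise give it a uniform colour in $\{0,\dots,L-1\}$.

Give each $S\in Q_t$ two representatives, $S^{\rm out}$ and $S^{\rm in}$. If $|S|\ge L$, both are the set of nodes of $S$ with colour $t$. If $|S|<L$, each representative independently picks a uniform node of $S$. It is that singleton if the node is free, and is empty otherwise. Across all $t$, any two representatives are equal or disjoint.

Replace each chosen flow $(S,S')$ by $(S^{\rm out},S'^{\rm in})$. For $u\in S$ and $v\in S'$, the events $u\in S^{\rm out}$ and $v\in S'^{\rm in}$ are independent or positively correlated. The first has probability $1/(2L)$ if $|S|\ge L$ and $1/(2|S|)$ otherwise, and similarly for the second. Given both, a representative of a large cluster $S$ has expected size at most $2+|S|/(2L)\le5|S|/(2L)$.

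Jensen's inequality for the convex function $(a,b)\mapsto(ab)^{-1/2}$ shows that $a_{uv}$ has expected coefficient at least $1/(10L\sqrt{|S||S'|})$ in the new flow. So the new flows of stage $t$, which are distinct, have expected total at least $\Gamma_t/(10L)$.

At level $k\ge3$, take the largest $t$ with $2^{t+2}-1\le k$. Let $P_k$ consist of the nonempty representatives used by the chosen flows of stages $0,\dots,t$, and one cluster for any remaining nodes. Put $P_1=P_2=\{V\}$. These partitions are nested, and $|P_k|\le k$. Finally, $2k\le16\cdot2^t$ implies $\mathrm{OPT}'_k\le16\Gamma_t$, which proves (b). ∎
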